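\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent{\it Proof}: }{\hfill$\Box$\medskip}

\title{Exact Uniqueness Classes for Deterministic Minimax Impulse Control with Linear Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a continuous viscosity solution of the Isaacs quasi-variational inequality of finite horizon minimax impulse control may tend to $-\infty$ before uniqueness is lost. The drift and the jumps are Lipschitz in the state, the running cost is bounded from below, and each impulse costs at least $\alpha>0$. We prove a comparison theorem under growth conditions from below only, and we show that these conditions are exact when the jumps are given by a compact set of matrices. If the joint spectral radius $\rho$ exceeds $1$, the threshold for uniqueness for all drifts and costs is $-(\alpha/\log\rho)\log|x|$. Otherwise, let $a(n)$ be the largest norm of a product of at most $n$ of the matrices, and let $h\geq1$ be nondecreasing. Then solutions bounded from below at infinity by a multiple of $-\log|x|\,h(\log|x|)$ are unique for all drifts and costs if and only if $\int^\infty dr/a(h(r))=\infty$. For a shear of the plane this is T\"acklind's condition for the heat equation.
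\end{abstract}

\noindent{\bf Keywords}: Impulse control; Differential games; Quasi-variational inequality; Viscosity solution; Uniqueness class; Joint spectral radius

\section{Introduction}

This paper is concerned with the growth conditions under which the Isaacs quasi-variational inequality (QVI) of a finite horizon impulse control game has only one solution.

For the general theory of impulse control we refer to \cite{BL}. Viscosity solutions were applied to deterministic impulse problems by Barles \cite{B}, and to games between an impulse controller and a continuous controller by Yong \cite{Y} and by El Farouq, Barles and Bernhard \cite{EBB}. Unbounded solutions of one-player problems were studied by Ramaswamy and Dharmatti \cite{RD}. El Asri \cite{E} treated the game with unbounded data and with jumps and impulse costs that depend on the state. His uniqueness class consists of the continuous functions which have linear growth and are bounded from below. Barles, Dharmatti and Ramaswamy \cite{BDR} need no upper bound for finite horizon hybrid systems whose jumps land in a bounded set, but they keep the lower bound. Zhou, Feng and Yong \cite{ZFY} compare functions of sublinear growth when the jumps are translations. Seydel \cite{S} allows polynomial growth in the stochastic case, provided a suitable strict supersolution exists. It is also known that stationary QVIs on the whole space can have several solutions (see \cite[Sect.~3.2.2]{AHR}). To our knowledge, it has not been asked what the exact growth condition is, or how it depends on the jumps.

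Our aim is to answer this question. It turns out that the upper bound in the class of \cite{E} is superfluous, while the lower bound can be weakened but not removed. The relevant quantity is the largest Lipschitz constant $a(n)$ of a composition of at most $n$ jumps, each taken up to a bounded error. In \cite[Lemma 1]{E} it appears through the estimate $(1+C)^n$. Put $\rho=\lim a(n)^{1/n}\geq1$ and $r=\log(1+|x|)$, and let $\alpha>0$ be a lower bound for the impulse cost. For a Lipschitz drift, Lipschitz jumps and a running cost bounded from below, Theorem \ref{comp} gives comparison under lower bounds expressed in terms of $a$. When the jumps are linear, $x\mapsto Ax$ with $A$ in a compact set of matrices, we prove that these bounds are exact.

\begin{itemize}
\item If $\rho>1$, solutions with $u\geq-K-\kappa r$ are unique for $\kappa<\alpha/\log\rho$. For $\kappa=\alpha/\log\rho$ there is a continuum of them, when the impulse cost equals $\alpha$, the terminal value is bounded from below and compatible with the obstacle, and either the drift vanishes or the set of matrices is irreducible (Theorem \ref{expand}).
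\item If $\rho=1$ and $h\geq1$ is nondecreasing, solutions with $u\geq-K(1+rh(r))$ are unique for all drifts and costs if and only if
$$\int_0^\infty\frac{dr}{a(h(r))}=\infty$$
(Theorem \ref{main}). For a unipotent Jordan block of size $d$ this reads $\int^\infty h^{1-d}\,dr=\infty$.
\end{itemize}

For $d=2$ we find the condition of T\"acklind \cite{T} for uniqueness of solutions of the heat equation bounded by $\exp(|x|h(|x|))$, although our equation is of first order. Neither the drift nor the jump produces this threshold alone. Without jumps there is a finite speed of propagation, and no growth condition is needed. With the shear and no drift, every sublinear lower bound gives uniqueness. Yet an arbitrarily slow time-dependent rotation, which the jumps amplify, lowers the threshold to about $\log^2|x|$ for suitable running costs.

Section 2 contains the assumptions and the definitions. Section 3 gives the estimates on successive jumps. The comparison theorem is proved in Section 4, and its converse for linear jumps in Section 5. In Section 6 we use the shear to show how much the answer for one fixed drift can differ from the answer for all drifts.

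\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}

We keep the notation of \cite{E}. The state $y(t)\in\R^m$ obeys
$$\dot y(t)=f(t,y(t),\tau(t)),\qquad y(t_k^+)=y(t_k^-)+g(t_k,y(t_k^-),\xi_k).$$
The maximizer chooses a measurable control $\tau(\cdot)$ with values in a compact set $\cK$. The minimizer chooses the times $t_k\leq t_{k+1}$ and the impulses $\xi_k$ in a nonempty set $E$. The pay-off is
$$\int_{t}^T\psi(s,y(s),\tau(s))\,ds+\sum_{t_k\leq T}C(t_k,y(t_k^-),\xi_k)+G(y(T)).$$
The Isaacs QVI of this game is
\begin{equation}\label{qvi}
\max\big\{-u_t-H(t,x,Du),\ u-N[u]\big\}=0\quad\mbox{in }(0,T)\times\R^m,
\end{equation}
where
\begin{align*}
H(t,x,p)&=\max_{\tau\in\cK}\,[p\cdot f(t,x,\tau)+\psi(t,x,\tau)],\\
N[u](t,x)&=\inf_{\xi\in E}\,[u(t,x+g(t,x,\xi))+C(t,x,\xi)].
\end{align*}
In \cite{E} the infimum also runs over finite strings of simultaneous jumps. This does not change $N[u]$ when $u\leq N[u]$, so the solutions are the same.

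\subsection{Assumptions}

The following hypotheses are in force everywhere, with constants $L,\alpha>0$.

\medskip
(1) $f$ is continuous, $L$-Lipschitz in $x$, and $|f(t,0,\tau)|\leq L$.

(2) For each $\xi$, the map $g(\cdot,\cdot,\xi)$ is continuous, $L$-Lipschitz in $x$, and $|g(t,0,\xi)|\leq L$.

(3) For each $\xi$, the function $C(\cdot,\cdot,\xi)$ is continuous, and $C\geq\alpha$.

(4) $\psi$ is continuous and bounded from below.

\medskip\noindent
Unlike \cite{E}, we put no upper bound on the costs. Replacing $\psi$ by $\psi+c$ and $u$ by $u+c(T-t)$, we may and do assume that $\psi\geq0$. The letter $K$, with or without an index, denotes constants.

We say that the jumps are \emph{linear} if $E=\cA$ is a nonempty compact set of real $m\times m$ matrices and $x+g(t,x,A)=Ax$.

\subsection{Viscosity solutions}

\begin{defi}
A continuous function $u$ on $[0,T]\times\R^m$ is a subsolution (resp.\ supersolution) of (\ref{qvi}) if
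$$\max\{-\varphi_t-H(t,x,D\varphi),\ u-N[u]\}\leq0\quad(\mbox{resp. }\geq0)$$
at every local maximum (resp.\ minimum) point $(t,x)\in(0,T)\times\R^m$ of $u-\varphi$, for every $\varphi\in C^1$. It is a solution if it is both.
\end{defi}

\begin{defi}
Let $r(x)=\log(1+|x|)$. A weight is a nondecreasing function $h:[0,\infty)\to[1,\infty)$. It is moderate if $h(r)=O(e^{\theta r})$ for some $\theta\in(0,1)$. We denote by $\cC_h$ the set of continuous functions $u$ on $[0,T]\times\R^m$ such that, for some $K$,
$$u(t,x)\geq-K\big(1+r(x)\,h(r(x))\big)\quad\mbox{for all }(t,x).$$
\end{defi}

We record two elementary lemmas.

\begin{lem}\label{trunc}
Let $u$ be a subsolution of (\ref{qvi}). Then $u\leq N[u]$ everywhere. Moreover, for each $M\in\R$, the function $\min\{u,M\}$ is a viscosity subsolution of $-u_t-H(t,x,Du)=0$.
\end{lem}

\begin{pf}
The points at which $u$ can be touched from above are dense. For each $\xi$ the inequality $u(t,x)\leq u(t,x+g(t,x,\xi))+C(t,x,\xi)$ holds at these points, hence everywhere by continuity.

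Let $\beta_j(z)=-\frac1j\log(e^{-jz}+e^{-jM})$, so that $0<\beta_j'<1$. If $\varphi$ touches $\beta_j(u)$ from above at a point, then $\beta_j^{-1}(\varphi)$ touches $u$ from above there. With $\lambda=\beta_j'(u)$ we get
$$-\varphi_t\leq\lambda H(t,x,D\varphi/\lambda)\leq H(t,x,D\varphi),$$
because $\psi\geq0$. Since $\beta_j(u)\to\min\{u,M\}$ uniformly, we conclude by stability.
\end{pf}

\begin{lem}\label{dpp}
Let $u$ be continuous with $u\leq N[u]$. Suppose that for each $(t,x)$ with $t<T$, and all $t'>t$ close enough to $t$,
$$u(t,x)\leq\sup_{\tau(\cdot)}\Big[\int_t^{t'}\psi(s,y(s),\tau(s))\,ds+u(t',y(t'))\Big],$$
with equality if $u(t,x)<N[u](t,x)$. Here $y$ is the trajectory without jumps such that $y(t)=x$. Then $u$ is a solution of (\ref{qvi}).
\end{lem}

\begin{pf}
If $u$ is replaced by $\varphi\in C^1$, the right-hand side equals
$$\varphi(t,x)+(t'-t)\big(\varphi_t(t,x)+H(t,x,D\varphi(t,x))\big)+o(t'-t).$$
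Apply this to a function $\varphi$ touching $u$ at $(t,x)$ from above or from below.
\end{pf}

\section{Estimates for successive jumps}

\subsection{General jumps}

\begin{defi}
A model of the jumps is a family $\cG$ of maps $\Gamma:\R^m\to\R^m$, with $\Gamma(0)=0$ and a common Lipschitz constant, together with a number $b\geq0$, such that for each $(t,\xi)$ some $\Gamma\in\cG$ satisfies
$$|x+g(t,x,\xi)-\Gamma(x)|\leq b\quad\mbox{for all }x.$$
For real $n\geq0$, let $a(n)$ be the supremum of the Lipschitz constants of the compositions of at most $n$ maps of $\cG$, the identity included. We set
$$\rho=\lim_{n\to\infty}a(n)^{1/n},\qquad \mu(\sigma)=\sup_{n=0,1,2,\dots}e^{-\sigma n}a(n)\in[1,\infty]\quad(\sigma\geq0).$$
If $\rho>1$ we also set $\kappa^*=\alpha/\log\rho$.
\end{defi}

The limit exists because $a$ is submultiplicative on the integers. The function $\mu$ is nonincreasing, and it is finite for $\sigma>\log\rho$.

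A model always exists. Indeed, the maps $x+g(t,x,\xi)-g(t,0,\xi)$ form one, with $b=L$ and $\rho\leq1+L$. For linear jumps we always take $\cG=\cA$ and $b=0$. Then $\rho$ is the larger of $1$ and the joint spectral radius of $\cA$.

When $\mu(\sigma)<\infty$ we use the gauge of Rota and Strang \cite{RS},
$$p_\sigma(x)=\sup\{e^{-\sigma n}|\Gamma_n\circ\dots\circ\Gamma_1(x)|:\ n\geq0,\ \Gamma_i\in\cG\}.$$
It is $\mu(\sigma)$-Lipschitz and satisfies
\begin{equation}\label{gauge}
|x|\leq p_\sigma(x)\leq\mu(\sigma)|x|,\qquad p_\sigma(\Gamma(x))\leq e^\sigma p_\sigma(x)\quad(\Gamma\in\cG).
\end{equation}
For linear jumps it is a norm.

\begin{lem}\label{orbit}
Suppose that $|x_{k+1}-\Gamma_k(x_k)|\leq\delta_k(1+|x_k|)$ for all $k$, with $\Gamma_k\in\cG$. If $\mu(\sigma)<\infty$, then for $j<k$
$$r(x_k)-r(x_j)\leq\log\mu(\sigma)+\sigma(k-j)+\mu(\sigma)\sum_{i=j}^{k-1}\delta_i .$$
\end{lem}

\begin{pf}
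We have
$$1+p_\sigma(x_{i+1})\leq1+e^\sigma p_\sigma(x_i)+\mu(\sigma)\delta_i(1+|x_i|)\leq e^{\sigma+\mu(\sigma)\delta_i}(1+p_\sigma(x_i)).$$
Iterate, and use $1+|x|\leq1+p_\sigma(x)\leq\mu(\sigma)(1+|x|)$.
\end{pf}

\subsection{Linear jumps}

For a bounded set $\Sigma$ of $m\times m$ matrices, let $\Sigma^n$ be the set of products of $n$ of its elements. Let $\|\Sigma\|$ be the supremum of their operator norms, and let $\mathcal R(\Sigma)=\lim\|\Sigma^n\|^{1/n}=\inf\|\Sigma^n\|^{1/n}$ be the joint spectral radius. We shall use Bochi's inequality \cite[Theorem A]{Bo}: there is a constant $C_m>1$, depending only on $m$, such that for every such $\Sigma$ and every norm on $\mathbb C^m$,
\begin{equation}\label{bochi}
\|\Sigma^m\|\leq C_m\,\mathcal R(\Sigma)\,\|\Sigma\|^{m-1}.
\end{equation}

\begin{lem}\label{doubling}
Let the jumps be linear with $\rho=1$. For each $c>0$ there is $K$ such that $\mu(c/n)\leq Ka(n)$ for all real $n\geq1$.
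\end{lem}

\begin{pf}
If $m=1$ then $a\equiv\mu\equiv1$, so let $m\geq2$. Fix an integer $n\geq1$ and let $S$ be the set of products of at most $n$ matrices of $\cA$, the identity included. Then $\mathcal R(S^j)=1$ for all $j$. We use the norm $p_{1/n}$, defined on $\mathbb C^m$ by the same formula. In this norm $\|S\|\leq e$. By (\ref{bochi}), the numbers $\gamma_i=m^{-i}\log\|S^{m^i}\|$ satisfy
$$\gamma_0\leq1,\qquad\gamma_{i+1}\leq(1-1/m)\gamma_i+m^{-i-1}\log C_m.$$
Hence $\|S^q\|\leq e^{q/2}$ for an integer $q$ that depends only on $m$, and so $\|S^j\|\leq e^{q+j/2}$ for all $j$. Taking $j=\lceil k/n\rceil$ and using (\ref{gauge}), we obtain, with $D=e^{q+1}$,
$$a(k)\leq D\,\mu(1/n)\,e^{k/(2n)}\quad\mbox{for all integers }k\geq0.$$

This has two consequences, for every integer $n\geq1$. First, $\mu(1/(2n))\leq D\mu(1/n)$. Second, let $\Lambda$ be an integer with $De^{-\Lambda/2}\leq1/2$. In the supremum which defines $\mu(1/n)$, the terms with $k\geq\Lambda n$ are at most $\mu(1/n)/2$. Therefore $\mu(1/n)\leq a(\Lambda n)$.

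Now let $n\geq\Lambda$ be real, and let $n'=\lfloor n/\Lambda\rfloor\geq n/(2\Lambda)$. Choose $i\geq0$ with $2^i\geq2\Lambda/c$. Then
$$\mu(c/n)\leq\mu(1/(2^in'))\leq D^i\mu(1/n')\leq D^ia(n).$$
For $1\leq n\leq\Lambda$ we simply have $\mu(c/n)\leq\mu(c/\Lambda)<\infty$.
\end{pf}

Related regularity properties of the sequence $\|\cA^n\|$ are studied by Varney and Morris \cite{VM}. The next lemma is a variant of a theorem of Barabanov \cite{Ba}. Recall that $\cA$ is \emph{irreducible} if its elements have no common invariant subspace other than $\{0\}$ and $\R^m$.

\begin{lem}\label{semi}
Let the jumps be linear with $\rho>1$. There is a nonzero seminorm $p$ on $\R^m$ such that $\max_{A\in\cA}p(Ax)=\rho\,p(x)$ for all $x$. If $\cA$ is irreducible, then $p$ is a norm and $a(n)=O(\rho^n)$.
\end{lem}

\begin{pf}
For $\sigma>\log\rho$ we have
$$p_\sigma(x)=\max\Big\{|x|,\ e^{-\sigma}\max_{A\in\cA}p_\sigma(Ax)\Big\},\qquad\max_{|x|=1}p_\sigma(x)=\mu(\sigma).$$
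If $\mu(\log\rho)=\infty$, then $\mu(\sigma)\to\infty$ as $\sigma\downarrow\log\rho$. We take for $p$ a locally uniform limit of $p_\sigma/\mu(\sigma)$ along a subsequence.

If $\mu(\log\rho)<\infty$, the seminorms $q_k(x)=\sup_{n\geq k}\rho^{-n}\max_{P\in\cA^n}|Px|$ decrease locally uniformly to a seminorm $p$. They satisfy $\max_Aq_k(Ax)=\rho\,q_{k+1}(x)$. Also $\max_{|x|=1}q_k\geq1$, because $\|\cA^n\|\geq\rho^n$. So $p$ has the required properties.

Finally, the kernel of $p$ is a proper invariant subspace. If it is $\{0\}$, then $p$ is a norm in which every $A\in\cA$ has norm at most $\rho$.
\end{pf}

\section{Uniqueness of the solution of the quasi-variational inequality}

In this section $u$ is a subsolution and $w$ is a supersolution of (\ref{qvi}), with $u(T,\cdot)\leq w(T,\cdot)$. The jumps need not be linear. We show that a failure of comparison produces an infinite chain of jumps, along which $w$ falls by $\alpha$ per jump. The first step is a localization in a cone, in the manner of \cite{I,L,BDR}.

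\begin{lem}\label{step}
Let $t_0\in(0,T)$ and $M\in\R$, and suppose that $w<\min\{u,M\}$ at $(t_0,x_0)$. For each $\eps>0$ there is a point $(t_1,y)\in(0,T)\times\R^m$ at which $N[w]\leq w<\min\{u,M\}$, and such that
\begin{equation}\label{cone}
\log\Big(1+\frac{|y-x_0|}{1+|x_0|}\Big)\leq L(t_1-t_0)+\eps.
\end{equation}
Here $L$ may be any positive constant for which assumption (1) holds.
\end{lem}

\begin{pf}
We may assume that $\eps<Lt_0$. Put $U=\min\{u,M\}$ and
$$\zeta(t,x)=\log\Big(1+\frac{(|x-x_0|^2+\eps^2/4)^{1/2}}{1+|x_0|}\Big)-L(t-t_0).$$
Then $\zeta(t_0,x_0)\leq\eps/2$ and $\zeta_t+L(1+|x|)|D\zeta|\leq0$. The set $\mathcal D=\{\zeta\leq\eps\}\subset[0,T]\times\R^m$ is compact and does not meet $\{t=0\}$.

Choose $\gamma>0$ with $\gamma T<(U-w)(t_0,x_0)$. Choose a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,\eps/2]$ and $\beta(\eps)>\max_{\mathcal D}(U-w)$. The function $\chi=\beta(\zeta)+\gamma(T-t)\geq0$ satisfies
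\begin{equation}\label{chi}
\chi_t+L(1+|x|)|D\chi|\leq-\gamma.
\end{equation}
The maximum of $U-w-\chi$ on $\mathcal D$ is positive. Hence at each maximum point we have $U>w$, $t<T$ and $\zeta<\eps$.

For $\lambda_j\geq j$, let $(t^j,x^j,s^j,y^j)$ maximize
$$U(t,x)-w(s,y)-\chi(s,y)-\frac j2|x-y|^2-\frac{\lambda_j}2|t-s|^2$$
over $\mathcal D\times\mathcal D$. As usual, $j|x^j-y^j|^2\to0$, and along a subsequence $(t^j,x^j)$ and $(s^j,y^j)$ tend to the same maximum point of $U-w-\chi$. Moreover $\lambda_j|t^j-s^j|^2$ is bounded by a constant that does not depend on $j$ or $\lambda_j$. Let $\varpi$ be a modulus of continuity of $f$ and $\psi$ on $[0,T]\times\overline B\times\cK$, where $\overline B$ is a ball with $\mathcal D\subset[0,T]\times\overline B$. We can then choose $\lambda_j$ so large that $j\varpi(|t^j-s^j|)\to0$.

Suppose that $w<N[w]$ at $(s^j,y^j)$ for infinitely many $j$ of the subsequence. Put $p^j=j(x^j-y^j)$. For such $j$, when it is large, Lemma \ref{trunc} and the supersolution property give
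\begin{align*}
-\lambda_j(t^j-s^j)-H(t^j,x^j,p^j)&\leq0,\\
\chi_t(s^j,y^j)-\lambda_j(t^j-s^j)-H\big(s^j,y^j,p^j-D\chi(s^j,y^j)\big)&\geq0.
\end{align*}
The function $H(s,y,\cdot)$ is $L(1+|y|)$-Lipschitz. Subtracting and using (\ref{chi}), we find
\begin{align*}
\gamma&\leq H(t^j,x^j,p^j)-H(s^j,y^j,p^j)\\
&\leq|p^j|\big(L|x^j-y^j|+\varpi(|t^j-s^j|)\big)+\varpi(|t^j-s^j|+|x^j-y^j|).
\end{align*}
The right-hand side tends to $0$, which is absurd. So for some large $j$ we have $N[w]\leq w<U$ at $(s^j,y^j)\in(0,T)\times\R^m$. This point satisfies (\ref{cone}) because it lies in $\mathcal D$.
\end{pf}

\begin{pro}\label{escape}
Suppose that $u>w$ somewhere. Then there are $M\in\R$, times $t_k\in(0,T)$, points $x_k,y_k\in\R^m$ and impulses $\xi_k\in E$, for $k\geq0$, such that
$$x_{k+1}=y_k+g(t_{k+1},y_k,\xi_k),\qquad\sum_{k\geq0}\frac{|y_k-x_k|}{1+|x_k|}<\infty,\qquad w(t_k,x_k)<M-\alpha k.$$
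If $f\equiv0$, we can also require that $|y_k-x_k|\leq2^{-k}$.
\end{pro}

\begin{pf}
Choose $(t_0,x_0)\in(0,T)\times\R^m$ at which $u>w$, and choose $M>w(t_0,x_0)$. Suppose that $w<\min\{u,M-\alpha k\}$ at $(t_k,x_k)$. Lemma \ref{step} with $\eps=2^{-k}$ gives a point $(t_{k+1},y_k)$ at which $N[w]<\min\{u,M-\alpha k\}$. So there is $\xi_k$ such that, with $x_{k+1}$ as in the statement and $C_k=C(t_{k+1},y_k,\xi_k)$,
$$w(t_{k+1},x_{k+1})+C_k<\min\{u(t_{k+1},y_k),\ M-\alpha k\}.$$
We have $u(t_{k+1},y_k)\leq u(t_{k+1},x_{k+1})+C_k$ by Lemma \ref{trunc}, and $C_k\geq\alpha$. Hence $w<\min\{u,M-\alpha(k+1)\}$ at $(t_{k+1},x_{k+1})$, and the construction continues.

The inequalities (\ref{cone}) telescope to
$$\sum_{k\geq0}\log\Big(1+\frac{|y_k-x_k|}{1+|x_k|}\Big)\leq LT+2,$$
which gives the summability. If $f\equiv0$, both $L$ and $\eps$ can be taken as small as we like at each step.
\end{pf}

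\begin{theo}\label{comp}
Assume (1)--(4) and fix a model of the jumps. Let $u$ be a subsolution and $w$ a supersolution of (\ref{qvi}) with $u(T,\cdot)\leq w(T,\cdot)$. Then $u\leq w$ in each of the following cases.
\begin{itemize}
\item[(i)] $w\geq-K-\kappa\,r(x)$, where $\kappa\geq0$ and $\kappa\log\rho<\alpha$.
\item[(ii)] $\rho>1$, $a(n)=O(\rho^n)$, and $w(t,x)+\kappa^*r(x)\to+\infty$ as $|x|\to\infty$, uniformly in $t$.
\item[(iii)] $w\in\cC_h$, where the weight $h$ is moderate or $b=0$, and
\begin{equation}\label{int}
\int_0^\infty\frac{dr}{\mu(c/h(r))}=\infty\quad\mbox{for every }c>0.
\end{equation}
\end{itemize}
\end{theo}

\begin{pf}
In cases (i) and (ii) put $h\equiv1$, so that $w\in\cC_h$ in all cases. Suppose that $u>w$ somewhere. Take the chain of Proposition \ref{escape} and write $r_k=r(x_k)$. Since $w(t_k,x_k)<M-\alpha k$, we have $r_k\to\infty$ and
\begin{equation}\label{count}
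k\leq K_1r_kh(r_k)\quad\mbox{for all large }k.
\end{equation}
The hypothesis of Lemma \ref{orbit} holds with
$$\delta_k=\frac{a(1)|y_k-x_k|+b}{1+|x_k|}.$$
We claim that $\sum\delta_k<\infty$. This is clear if $b=0$. If $h$ is moderate, (\ref{count}) gives $k\leq K(1+|x_k|)^{\theta'}$ for some $\theta'\in(0,1)$, so that $\sum(1+|x_k|)^{-1}<\infty$. This proves the claim. By Lemma \ref{orbit},
\begin{equation}\label{lin}
r_k\leq\sigma k+O(1)\quad\mbox{whenever }\mu(\sigma)<\infty.
\end{equation}

(i) Choose $\sigma>\log\rho$ with $\kappa\sigma<\alpha$. Then $\alpha k<M+K+\kappa r_k\leq\kappa\sigma k+O(1)$, a contradiction.

(ii) We may take $\sigma=\log\rho$ in (\ref{lin}). Then $w(t_k,x_k)+\kappa^*r_k$ is bounded from above, although $|x_k|\to\infty$. This is a contradiction.

(iii) Since $1+|x_{k+1}|\leq(a(1)+\delta_k)(1+|x_k|)$, we have $r_{k+1}\leq r_k+K_2$. Let $k_\ell$ be the first index with $r_k\geq2^\ell$, and put
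$$\Delta_\ell=\sum_{k_\ell\leq i<k_{\ell+1}}\delta_i,\qquad\mbox{so that}\quad\sum_\ell\Delta_\ell<\infty.$$
Let $\ell$ be large and $R=2^\ell$. Then $R\leq r_{k_\ell}\leq R+K_2$. Hence $r_{k_{\ell+1}}-r_{k_\ell}\geq3R/4$, and $k_{\ell+1}\leq4K_1Rh(4R)$ by (\ref{count}). Set
$$c=\frac1{16K_1},\qquad\sigma=\frac c{h(4R)},\qquad\mu_\ell=\mu(\sigma).$$
Then $\sigma k_{\ell+1}\leq R/4$. If $\mu_\ell\leq e^{R/4}$, Lemma \ref{orbit} between $k_\ell$ and $k_{\ell+1}$ gives $R/4\leq\mu_\ell\Delta_\ell$. So, whatever the value of $\mu_\ell$,
$$\frac R{\mu_\ell}\leq4\Delta_\ell+Re^{-R/4}.$$
The function $r\mapsto\mu(c/h(r))$ is nondecreasing. Therefore
$$\int_{4R}^{8R}\frac{dr}{\mu(c/h(r))}\leq16\Delta_\ell+4Re^{-R/4}.$$
Summing over $\ell$ contradicts (\ref{int}).
\end{pf}

\begin{rem}\rm
Nothing is assumed about the growth of $u$, or about the growth of $w$ from above. By (i), a solution that is bounded from below, such as the value function in \cite{E}, is the largest subsolution with its terminal values. Under (1)--(4) alone, it is the only solution with these terminal values that is bounded from below by $-K-\kappa\,r(x)$ with $\kappa<\alpha/\log(1+L)$. Theorem \ref{expand} with $g=Lx$ shows that this constant cannot be improved.
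\end{rem}

\section{Exact uniqueness classes for linear jumps}

In this section the jumps are linear. In Sections 5.1--5.3 we also take $C\equiv\alpha$, so that $N[u](t,x)=\alpha+\min_{A\in\cA}u(t,Ax)$.

\subsection{Existence of solutions}

We use the classical approximation by iterated stopping problems \cite{BL}, but we start it from a fixed point $Z$ of $N$. One may think of $Z$ as the price of jumping to infinity at once.

\begin{pro}\label{exist}
Let $G\geq0$ be continuous with $G\leq N[G]$. Let $Z:[0,T]\times\R^m\to(-\infty,+\infty]$ be continuous, with $N[Z]=Z$ and $Z(T,\cdot)=+\infty$. Suppose that $\min\{Z,0\}$ is nondecreasing along every trajectory without jumps. Then (\ref{qvi}) has a solution $u$ such that
$$u(T,\cdot)=G,\qquad\min\{Z,0\}\leq u\leq Z.$$
If $\psi$ and $G$ have linear growth, then $u\leq K(1+|x|)$. In particular, $Z\equiv+\infty$ gives a nonnegative solution.
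\end{pro}

\begin{pf}
For a continuous $\phi$ with values in $(-\infty,+\infty]$, define
$$\cV[\phi](t,x)=\sup_{\tau(\cdot)}\min\Big\{\int_t^T\psi+G(y(T)),\ \min_{t\leq s\leq T}\Big[\int_t^s\psi+\phi(s,y(s))\Big]\Big\}.$$
Here $y$ is the trajectory without jumps from $(t,x)$, and $\psi$ is evaluated along it. The first entry of the minimum is locally bounded, uniformly in $\tau$, so $\phi$ may locally be truncated from above. By Gronwall's lemma, $\cV[\phi]$ is then finite and continuous. Locally it depends only on the values of $\phi$ on a compact set. The operator $\cV$ is monotone, and $\cV[\phi]\leq\phi$. Since $\psi\geq0$, we also have $\cV[\min\{\phi,c\}]\geq\min\{\cV[\phi],c\}$ for constants $c$.

Put $u_0=Z$ and $u_{n+1}=\cV[N[u_n]]$. Then $u_1\leq Z$, so the sequence decreases, and $u_n(T,\cdot)=G$ for $n\geq1$. The monotonicity of $\min\{Z,0\}$ along trajectories gives $u_1\geq\min\{u_0,0\}$. Applying $N$ and $\cV$ repeatedly, we get
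$$u_{n+1}\geq\min\{u_n,\alpha n\}\quad(n\geq0).$$
Thus $u_n\geq\min\{Z,0\}$, and on each compact set the sequence is eventually constant. Its limit $u$ is continuous and satisfies $u=\cV[N[u]]\leq N[u]$.

Splitting the control at a time $t'\in(t,T]$ gives
$$u(t,x)=\sup_{\tau(\cdot)}\min\Big\{\int_t^{t'}\psi+u(t',y(t')),\ \min_{t\leq s\leq t'}\Big[\int_t^s\psi+N[u](s,y(s))\Big]\Big\}.$$
If $u(t,x)<N[u](t,x)$ and $t'$ is close to $t$, the second entry exceeds $u(t,x)$ by a positive amount independent of $\tau$, and it can be dropped. So Lemma \ref{dpp} applies. The linear bound follows from $u\leq\sup_\tau[\int_t^T\psi+G(y(T))]$.
\end{pf}

\subsection{The case $\rho>1$}

\begin{theo}\label{expand}
Let the jumps be linear with $\rho>1$, and let $C\equiv\alpha$. Let $f$ and $\psi$ satisfy (1) and (4), and suppose that $\cA$ is irreducible or that $f\equiv0$. Let $G$ be continuous and bounded from below, with $G\leq N[G]$. Then (\ref{qvi}) has a continuum of solutions such that
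$$u(T,\cdot)=G,\qquad u\geq-K-\kappa^*r(x).$$
If $\psi$ and $G$ have linear growth, so do these solutions.
\end{theo}

\begin{pf}
Adding a constant, we may assume that $G\geq0$. Let $p$ be given by Lemma \ref{semi}. Since $p$ is a norm or $f\equiv0$, there is $L'\geq0$ such that $p(f(t,x,\tau))\leq L'p(x)$ whenever $p(x)\geq1$. For $0<\lambda\leq1/T$ put
$$Z_\lambda(t,x)=-\kappa^*\log\big(\lambda(T-t)e^{-L't}p(x)\big).$$
Then $N[Z_\lambda]=\alpha+Z_\lambda-\kappa^*\log\rho=Z_\lambda$.

Let $y$ be a trajectory without jumps. On an interval where $Z_\lambda(t,y(t))<0$ we have $p(y(t))>1$, so $e^{-L't}p(y(t))$ is nonincreasing there. The continuous function $\min\{Z_\lambda(t,y(t)),0\}$ is thus nondecreasing on each interval where it is negative, and hence it is nondecreasing.

Proposition \ref{exist} gives solutions $u_\lambda$ with the stated bounds. We have $u_\lambda=Z_\lambda$ on $\{Z_\lambda\leq0\}$. Taking $t=0$ and $p(x)$ large, we see that they are pairwise distinct.
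\end{pf}

For an irreducible set and $C\equiv\alpha$, Theorems \ref{comp}(ii) and \ref{expand} locate the threshold for each individual game with such a terminal value. Uniqueness holds if $u+\kappa^*r$ is required to tend to $+\infty$, and fails if it is only required to be bounded from below.

\begin{cor}
No algorithm decides, given two square matrices $A_1,A_2$ of the same size with rational entries, whether $u=0$ is the only solution of
$$\max\big\{-u_t,\ u(t,x)-1-\min_{i=1,2}u(t,A_ix)\big\}=0,\qquad u(T,\cdot)=0,$$
that satisfies $|u|\leq K(1+r(x))$ for some $K$.
\end{cor}

\begin{pf}
Every solution is nonpositive, by Theorem \ref{comp}(i) with $w=0$. So by Theorems \ref{comp}(i) and \ref{expand}, the property holds if and only if $\mathcal R(\{A_1,A_2\})\leq1$. Blondel and Tsitsiklis \cite{BT} proved that this inequality is undecidable.
\end{pf}

\subsection{The case $\rho=1$}

The idea of the next construction is as follows. A product of at most $n$ jumps stretches some direction by the factor $a(n)$. A rotation by an angle of order $1/a(n)$ gives any state a component in this direction which is large enough for the product to multiply its norm by $6$. So $r$ can be increased by one unit with $n$ impulses, in a time of order $1/a(n)$. If these times are summable, the state can reach infinity at time $T$.

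\begin{theo}\label{marginal}
Let the jumps be linear with $\rho=1$, and let $C\equiv\alpha$. Let $h$ be a weight with $\int_0^\infty dr/a(h(r))<\infty$, and let $\eps>0$. Then there are a continuous family of skew-symmetric matrices $B(t)$ with $\|B(t)\|\leq\eps$, and a continuous function $\psi(t,x)\geq0$, such that (\ref{qvi}) with $f=B(t)x$ has two different solutions in $\cC_h$ which vanish at $t=T$.

If $h$ is moderate, then $\psi$ is Lipschitz in $x$ uniformly in $t$, and $\psi$ and both solutions have linear growth.
\end{theo}

\begin{pf}
The hypotheses imply that $a$ is unbounded, and hence that $m\geq2$. In this proof the constants $K$ do not depend on $k$ or $k_0$. The integer $k_0\geq2$ is taken large enough for finitely many requirements stated below.

\medskip\noindent{\it Step 1. The time intervals.}
For $k\geq1$ let $\nu_k$ be the least integer $n\geq1$ with $a(n)\geq k^2$. Put
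$$n_k=\min\{\lfloor h(k/2)\rfloor,\ \nu_k\},\qquad c_k=\alpha(n_1+\dots+n_{k-1}).$$
The sequence $n_k$ is nondecreasing, and $a(n_k)\geq\min\{a(h(k/2)),k^2\}$. Hence
\begin{equation}\label{nk}
\sum_k\frac1{a(n_k)}<\infty,\qquad a(n_k)\leq a(1)k^2,\qquad c_{k+1}\leq\alpha kn_k\leq\alpha k\,h(k/2).
\end{equation}
Choose $\ell_k\geq k^{-2}$ with $\sum\ell_k<\infty$ and $\ell_ka(n_k)\to\infty$. We require that $2\sum_{k\geq k_0}\ell_k\leq T$ and $a(n_{k_0})\geq9\sqrt m$. Set
$$t_{k_0}=0,\qquad t_k=T-2\sum_{j\geq k}\ell_j\quad(k>k_0),\qquad t_k'=t_{k+1}-\ell_k\quad(k\geq k_0).$$
The intervals $I_k=[t_k,t_k']$ and $I_k'=[t_k',t_{k+1}]$ cover $[0,T)$. Their lengths satisfy $|I_k|\geq|I_k'|=\ell_k$.

\medskip\noindent{\it Step 2. The drift.}
Let $P_k$ be a product of at most $n_k$ matrices of $\cA$ with $\|P_k\|=a(n_k)$. By the singular value decomposition there is an orthonormal basis $\mathbf e_1,\dots,\mathbf e_m$, depending on $k$, such that $|P_ky|\geq a(n_k)|y\cdot\mathbf e_1|$ for all $y$. Define $\omega_k\in(0,\pi/4)$ by
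$$\sin\omega_k=\frac{6\sqrt m}{a(n_k)}.$$
Let $O(t)$, $t\in I_k'$, be a smooth path of orthogonal matrices, equal to the identity near both endpoints, which passes through the $2(m-1)$ rotations by the angles $\pm\omega_k$ in the planes $(\mathbf e_1,\mathbf e_i)$, $i\geq2$. Going to each of these rotations and back, we can arrange that $\|\dot O\|\leq K\omega_k/\ell_k$.

Put $B=\dot OO^{-1}$ on $I_k'$, and $B=0$ on $I_k$ and at $T$. Then $B$ is skew-symmetric and
\begin{equation}\label{B}
\|B(t)\|\leq\frac K{\ell_ka(n_k)}\quad\mbox{on }I_k'.
\end{equation}
So $B$ is continuous on $[0,T]$, and $\|B\|\leq\eps$ if $k_0$ is large.

Let $x=\sum x_i\mathbf e_i$. For some $i\geq2$ we have $|x_1|+|x_i|\geq|x|/\sqrt m$. For one of the two rotations $O(s)$ in the plane $(\mathbf e_1,\mathbf e_i)$,
$$|O(s)x\cdot\mathbf e_1|=|x_1|\cos\omega_k+|x_i|\sin\omega_k\geq\frac{|x|\sin\omega_k}{\sqrt m}.$$
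We have proved that
\begin{equation}\label{six}
\mbox{for each }x\mbox{ there is }s\in I_k'\mbox{ with }|P_kO(s)x|\geq6|x|.
\end{equation}

We also need a bound in the other direction. Consider an impulse control on a subinterval of $I_k\cup I_k'$ with at most $kn_k$ jumps. Let $Q$ be the matrix which sends the initial state to the final state. Take $\sigma=1/(4n_k)$. In the norm $p_\sigma$, each jump has norm at most $e^\sigma$, and $B(t)$ has norm at most $\mu(\sigma)\|B(t)\|$. By Lemma \ref{doubling}, $\mu(\sigma)\leq Ka(n_k)$. Hence (\ref{gauge}), (\ref{nk}) and (\ref{B}) give
\begin{equation}\label{Q}
\|Q\|\leq\mu(\sigma)\exp\Big(\frac k4+\mu(\sigma)\int_{I_k'}\|B(t)\|\,dt\Big)\leq Kk^2e^{k/4}\leq e^{k/2},
\end{equation}
if $k_0$ is large.

\medskip\noindent{\it Step 3. The solution on $I_k'$.}
Define
$$F_k(x)=-c_k\min\{1,\ (e^{-k}|x|-1)^+\},\qquad W_k(x)=\inf_{n\geq0}\ \min_{P\in\cA^n}\,[\alpha n+F_k(Px)].$$
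For $t\in I_k'$ put $\psi=0$ and
\begin{equation}\label{u}
u(t,x)=\inf\,[\alpha n+F_{k+1}(Qx)].
\end{equation}
The infimum is over all impulse controls with jump times $t\leq s_1\leq\dots\leq s_n\leq t_{k+1}$, $n\geq0$, and $Q$ is the corresponding matrix. Thus $u(t_{k+1},\cdot)=W_{k+1}$.

In both infima the term with $n=0$ is nonpositive, while the terms with $n>kn_k$ are positive by (\ref{nk}). So we may restrict to $n\leq kn_k$. By compactness, the infima are attained and are continuous functions of $x$ and of $(t,x)$ respectively. By (\ref{Q}), the functions $W_k$ and $u(t,\cdot)$, $t\in I_k'$,
\begin{equation}\label{props}
\mbox{take values in }[-c_{k+1},0],\mbox{ vanish for }|x|\leq e^{k/2},\mbox{ and are }c_{k+1}e^{-k/2}\mbox{-Lipschitz}.
\end{equation}

A control may begin with a jump, so $W_k\leq N[W_k]$ and $u\leq N[u]$. A control may also begin by waiting, so $u$ is nondecreasing along the flow of $f$ in $I_k'$. Suppose that $t<t_{k+1}$ and $u(t,x)<N[u](t,x)$. Then an optimal control has no jump at time $t$, and so $u$ is constant along the flow for a short time. The conditions of Lemma \ref{dpp} therefore hold for $t_k'\leq t<t_{k+1}$.

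Let $V_k=u(t_k',\cdot)$. We claim that
\begin{equation}\label{VW}
V_k\leq W_k.
\end{equation}
Let $|x|\geq e^k$. Wait until the time $s$ of (\ref{six}), and then apply the factors of $P_k$. The flow preserves the Euclidean norm, so the final state has norm at least $6e^k\geq2e^{k+1}$. Hence
$$V_k(x)\leq\alpha n_k-c_{k+1}=-c_k\leq F_k(x).$$
For $|x|<e^k$ we have $V_k(x)\leq0=F_k(x)$. Since $V_k\leq N[V_k]$, it follows that $V_k(x)\leq\alpha n+V_k(Px)\leq\alpha n+F_k(Px)$ for all $P\in\cA^n$. This proves (\ref{VW}).

\medskip\noindent{\it Step 4. The solution on $I_k$.}
Let $\chi_k$ be smooth on $I_k$, equal to $0$ near $t_k$ and to $1$ near $t_k'$, with $0\leq\chi_k'\leq2/\ell_k$. For $t\in I_k$ put
$$u(t,x)=(1-\chi_k(t))W_k(x)+\chi_k(t)V_k(x),\qquad\psi(t,x)=\chi_k'(t)\,(W_k(x)-V_k(x)).$$
Then $\psi\geq0$ by (\ref{VW}). The inequalities $u(t,x)\leq\alpha+u(t,Ax)$ are preserved under convex combinations, and so is (\ref{props}). On $I_k$ we have $f=0$ and $u_t=-\psi$. Hence the conditions of Lemma \ref{dpp} hold, with equality, for $t_k\leq t<t_k'$.

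\medskip\noindent{\it Step 5. Conclusion.}
The functions $u$ and $\psi$ are continuous on $[0,T)\times\R^m$. They vanish on $[t_k,T)\times\{|x|\leq e^{k/2}\}$ for each $k\geq k_0$, so they extend continuously by $0$ to $t=T$. By Lemma \ref{dpp}, $u$ is a solution.

If $t\in[t_k,t_{k+1}]$ and $u(t,x)\neq0$, then $r=r(x)>k/2$. By (\ref{nk}) and (\ref{props}),
$$0\geq u(t,x)\geq-c_{k+1}\geq-2\alpha\,r\,h(r).$$
Thus $u\in\cC_h$. Moreover $u(0,x)\leq F_{k_0}(x)=-c_{k_0}<0$ for large $|x|$. Proposition \ref{exist}, with $G=0$ and $Z\equiv+\infty$, provides a second solution, which is nonnegative.

Finally, let $h$ be moderate. On $I_k$ the Lipschitz constant of $\psi(t,\cdot)$ is at most $4\alpha k^3h(k/2)e^{-k/2}$, which is bounded in $k$. Since $\psi(t,0)=0$, the function $\psi$ has linear growth. So does the nonnegative solution, by Proposition \ref{exist}, and so does $u$, because $rh(r)=O(e^r)$.
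\end{pf}

\subsection{The criterion}

We say that $\cC_h$ is a \emph{uniqueness class for} $\cA$ if, for all $f$, $C$ and $\psi$ satisfying (1), (3) and (4) with some constants $L$ and $\alpha$, any two solutions of (\ref{qvi}) in $\cC_h$ which agree at $t=T$ are equal. We can now state the main result.

\begin{theo}\label{main}
Let $\cA$ be a nonempty compact set of matrices, and let $h$ be a weight. Then $\cC_h$ is a uniqueness class for $\cA$ if and only if
$$\mathcal R(\cA)\leq1\qquad\mbox{and}\qquad\int_0^\infty\frac{dr}{a(h(r))}=\infty.$$
\end{theo}

\begin{pf}
If both conditions hold, Lemma \ref{doubling} gives (\ref{int}), and Theorem \ref{comp}(iii) applies with $b=0$. If $\mathcal R(\cA)>1$, Theorem \ref{expand} with $f=0$, $\psi=0$ and $G=0$ gives different solutions in $\cC_1\subset\cC_h$. The remaining case is Theorem \ref{marginal}.
\end{pf}

\begin{cor}\label{jordan}
\begin{itemize}
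\item[(a)] Let $\cA=\{A\}$, where $A$ has spectral radius $1$. Let $d$ be the largest size of a Jordan block of $A$ with an eigenvalue of modulus $1$. Then $\cC_h$ is a uniqueness class if and only if $\int_0^\infty h(r)^{1-d}\,dr=\infty$. In particular, for $d\geq2$ and $\gamma\geq1$, the condition $u\geq-K(1+r(x)^\gamma)$ defines a uniqueness class if and only if $\gamma\leq d/(d-1)$.
\item[(b)] For linear jumps, uniqueness holds without any growth condition, for all $f$, $C$ and $\psi$ satisfying (1), (3) and (4), if and only if the products of the matrices of $\cA$ form a bounded set.
\end{itemize}
\end{cor}

\begin{pf}
In (a), $a(n)$ is comparable to $n^{d-1}$ for $n\geq1$. For (b), note that any two continuous functions belong to a common class $\cC_h$. If $a$ is bounded, every weight satisfies the criterion. If $a$ is unbounded, there is a weight with $a(h(r))\geq r^2$, and it does not.
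\end{pf}

Other exponents occur for sets of several matrices. Varney and Morris \cite{VM} exhibit a pair for which $a(n)$ is comparable to $n^{1/3}$. For this pair the critical exponent is $\gamma=4$.

\section{An example: the role of the drift}

Theorem \ref{main} concerns all drifts at once. We do not determine the uniqueness classes for an arbitrary fixed drift, and the following example shows that they can be much larger. Let $m=2$ and $C\equiv\alpha$, and let the only jump be the shear
$$J(x_1,x_2)=(x_1+x_2,\ x_2).$$
By Corollary \ref{jordan}, $\cC_h$ is a uniqueness class for $\{J\}$ exactly when $\int^\infty dr/h(r)=\infty$.

\begin{pro}
For the shear $J$ with $C\equiv\alpha$, the following hold.
\begin{itemize}
\item[(a)] Let $f\equiv0$. Two solutions which agree at $t=T$, and whose negative parts are $o(|x|)$ uniformly in $t$, are equal. For $\psi\equiv0$ there is a nonzero solution with $u(T,\cdot)=0$ and $|u|\leq\alpha|x|$.
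\item[(b)] Let $f(x)=(0,-x_1)$ and let $\psi$ be bounded. Then any two solutions which agree at $t=T$ are equal, with no growth condition.
\end{itemize}
\end{pro}

\begin{pf}
(a) If the solutions differ, Proposition \ref{escape} gives a chain with $|y_k-x_k|\leq2^{-k}$. Then $|x_k|\leq a(k)(|x_0|+2)=O(k)$. This is incompatible with $w(t_k,x_k)<M-\alpha k$.

For the example, put
$$Z(t,x)=-\alpha\frac{x_1}{x_2}+\frac1{(T-t)(x_2-1)}\quad\mbox{if }t<T\mbox{ and }x_2>1,$$
and $Z=+\infty$ otherwise. Then $N[Z]=Z$. The function $u=\min\{Z,0\}$ is continuous and nondecreasing in $t$, and $N[u]=\min\{Z,\alpha\}\geq u$. Where $u<N[u]$ we have $Z>0$, so $u$ remains $0$ at later times. By Lemma \ref{dpp}, $u$ is a solution.

(b) We show that every solution $u$ satisfies the critical lower bound away from $t=0$. Write $f(x)=Bx$. The function $u(t,e^{tB}z)+t\sup|\psi|$ has a nonnegative time derivative in the viscosity sense, so it is nondecreasing in $t$ (see \cite[Chapter II]{BC}). Since also $u\leq N[u]$, we have
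\begin{equation}\label{sub}
u(s,y)\geq u(t,x)-T\sup|\psi|-\alpha n
\end{equation}
whenever $(s,y)$ can be reached from $(t,x)$ with $n$ jumps.

Fix $\delta\in(0,T/5)$ and $y\neq0$. We construct a trajectory backwards from $y$. A backward jump lowers $y_1/y_2$ by $1$, and the backward flow raises $y_2/y_1$ at unit speed. First, flowing for a time at most $2\delta$, we make $|y_1/y_2|\leq1/\delta$. Next, $\lceil2/\delta\rceil$ jumps make $y_1/y_2\leq-1/\delta$. Then, flowing for a time at most $\delta$, we arrive at a point $(z,0)$ with $|z|\leq K_\delta|y|$.

For an integer $j\geq1$, consider the backward cycle made of a flow of duration $1/(2j)$, then $3j$ jumps, then a flow of duration $1/j$. It acts as
$$(z,0)\ \mapsto\ \Big(z,\frac z{2j}\Big)\ \mapsto\ \Big(-\frac z2,\frac z{2j}\Big)\ \mapsto\ \Big(-\frac z2,0\Big).$$
We perform $q=\lceil\log_2(2+|z|)\rceil$ cycles with $j=\lceil3q/(2\delta)\rceil$. They take a time at most $\delta$, use $3jq$ jumps, and end in the unit ball.

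So $y$ can be reached from the unit ball in a time at most $4\delta$, with at most $K_\delta'(1+r(y)^2)$ jumps. By (\ref{sub}), the restriction of $u$ to $[5\delta,T]\times\R^2$ belongs to $\cC_h$ with $h(r)=1+r$. By Corollary \ref{jordan}(a), applied on this time interval, the two solutions agree for $t\geq5\delta$. It remains to let $\delta\to0$.
\end{pf}

\end{document}
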